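\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Blind Alternatives for Score Tests in the Rectified Fisher-Bingham Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies two-group score tests in the rectified and renormalized Fisher-Bingham model of Han et al.\ (2026) for compositions with zeros. Their test of the directional parameter was at least as powerful as PERMANOVA in simulations where the groups shared a quadratic term. We show that the test is nevertheless inconsistent within this class of alternatives. For every number of components $p\geq3$ and every fixed allocation ratio, we construct two highly concentrated members of the model with a common quadratic term and total variation distance arbitrarily close to one. Against them, the test evaluated at the exact pooled maximum likelihood estimate has limiting power at most its level, under either chi-square or permutation calibration. Euclidean PERMANOVA on square-root compositions has power $1-O(1/n)$. Such alternatives fill a manifold of the same dimension as the null hypothesis. The score test of all parameters fails in the same way at certain alternatives with unequal quadratic terms. The condition $p\geq3$ is sharp: with two components, each test is consistent against the alternatives it targets whenever the pooled fit has a unique nondegenerate limit.
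\end{abstract}

\section{Introduction}

The first question in a microbiome trial is usually whether the arms differ at all, and one global test may decide whether individual taxa are examined afterward. The data for this test are relative abundances, many of them exactly zero. \citet{han} proposed to analyze such data with the rectified and renormalized Fisher-Bingham (RRFB) model, in which the square root of a composition is the normalized positive part of a latent direction. They proved identifiability and derived a score test for a difference in the directional parameter $\gamma$ between two groups with a common quadratic parameter $A$. In all their simulations of such differences, its estimated power was at least that of PERMANOVA \citep{anderson}. They attributed this advantage to the targeting of $\gamma$ and cautioned that it need not extend to other alternatives. This leaves open what can be guaranteed against the alternatives that the test does target. A minimal guarantee would be consistency, meaning that power tends to one at every fixed alternative.

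Score tests are known to fail in two ways, distinguished by \citet{freedman}. First, the observed information can be indefinite at the restricted estimate, so that the statistic becomes negative \citep{morgan}. \citet{karavarsamis} analyzed this problem in a two-sample occupancy model and proposed a modified rejection rule. The RRFB statistic uses a sandwich covariance and is never negative. Second, the expected likelihood equation can have spurious roots. The failure studied here is of this second kind, and Freedman's paper is the closest antecedent. It does not tell us whether such roots occur in a given model. They cannot occur for the latent Fisher-Bingham family, which is a full exponential family. Finding them after rectification also requires locating the pooled fit, which is the global maximizer of a generally nonconcave likelihood under a mixture of the two group distributions.

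We show that the RRFB score test has \emph{blind} alternatives, at which its limiting power is at most its level, exactly when there are at least three components. In our examples the model is correctly specified, the groups share $A$, and the matrices in the statistic have positive definite limits. The two distributions are almost mutually singular, and one taxon is detected in about a quarter of one group and almost never in the other. \citet{han} suggest testing additional parameters as an extension. We prove the same dichotomy for the score test of all parameters, whose alternatives allow $A$ to differ. The proofs locate the pooled fit in a limiting model on a circle and then transfer an exact root of the expected score to the sphere.

\section{Review of the RRFB Model}

Let $\mathcal S^{p-1}$ be the unit sphere in $\R^p$, let $z^+$ be the componentwise positive part of $z$, and let $\mathcal E=\{z\in\mathcal S^{p-1}:z^+\neq0\}$. The latent direction $Z$ has density proportional to $\exp(-z^\top Az+\gamma^\top z)$ on $\mathcal E$, and the observed square-root composition is
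\[
Y=Z^+/\|Z^+\|.
\]
We work with natural parameters. Polynomials of degree at most two on the sphere form a space of dimension $d+1$, where $d=p(p+3)/2-1$. Fix a basis $1,h_1,\ldots,h_d$ such that $1,h_1,\ldots,h_p$ span the affine functions. By analyticity, the basis remains linearly independent on every nonempty open subset of the sphere. The latent density is $\exp\{\theta^\top h(z)-\Lambda(\theta)\}$ with $\theta\in\R^d$. Two parameter values have a common $A$ exactly when they differ only in their first $p$ coordinates.

Let $\ell_\theta$ be the log-density of $Y$ relative to a fixed member of the family, taken to be $\theta=0$ unless stated otherwise. With $m_\theta(y)=\E_\theta[h(Z)\mid Y=y]$, the usual missing-data identities \citep{louis} are
\begin{equation}\label{eq:louis}
s_\theta:=\nabla\ell_\theta=m_\theta-\nabla\Lambda(\theta),
\qquad
\nabla^2\ell_\theta=\Cov_\theta(h\mid Y)-\nabla^2\Lambda(\theta).
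\end{equation}

\subsection{Two-Group Score Tests}

Group $j\in\{0,1\}$ supplies $n_j$ independent observations with parameter $\beta_j$, law $P_j$, and expectation $\E_j$. Throughout, $p$ and the parameters are fixed as $n=n_0+n_1\to\infty$, and
\[
n_j=\rho_jn+o(\sqrt n),\qquad \rho_0+\rho_1=1,\qquad \tfrac12\leq\rho_0<1.
\]
The condition $\rho_0\geq1/2$ only fixes the labels. For $k\in\{p,d\}$, let $\Pi$ select the first $k$ coordinates. A \emph{$k$-alternative} is a pair $\beta_0\neq\beta_1$ that differs only in those coordinates.

Write the group parameters as $\eta+(2j-1)\Pi^\top\psi$, and put $g_i=2j-1$ if observation $i$ belongs to group $j$. Let $\widehat\theta$ be a global maximizer of the pooled likelihood. Let $\widehat H$ be the negative Hessian of the two-group log-likelihood at $(\psi,\eta)=(0,\widehat\theta)$, divided by $n$. Define
\begin{equation}\label{eq:T}
S_i=\bigl(g_i\Pi-\widehat H_{\psi\eta}\widehat H_{\eta\eta}^{-1}\bigr)s_{\widehat\theta}(Y_i),
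\qquad
T_k=n\,\overline S^{\top}\widehat V^{-1}\overline S,
\end{equation}
where $\overline S$ and $\widehat V$ are the empirical mean and covariance of the $S_i$. Because the pooled score vanishes at $\widehat\theta$, the statistic does not depend on the basis $h$ or on the local coordinates used for $\eta$. Thus $T_p$ is the common-$A$ statistic of \citet[Section~4]{han}, computed without numerical error, and $T_d$ is its extension to both $A$ and $\gamma$.

\section{Blind Alternatives}

Define
\[
L_j(\theta)=\E_j\ell_\theta(Y),\qquad L=\rho_0L_0+\rho_1L_1,\qquad
\Delta(\theta)=\E_1m_\theta(Y)-\E_0m_\theta(Y).
\]
We call a pair \emph{regular} if $L$ has a unique maximizer $\theta^*$ and $\nabla^2L(\theta^*)$ is nonsingular. A regular $k$-alternative is \emph{blind} if $\Pi\Delta(\theta^*)=0$. The following proposition, proved in Web Appendix~A, explains the name.

\begin{proposition}[Limiting power]\label{prop:limit}
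At a regular $k$-alternative, $\widehat\theta$ and $T_k$ exist with probability tending to one. If the alternative is not blind, $T_k/n$ converges in probability to a positive constant. If it is blind, $\sqrt n\,\overline S$ has a centered nondegenerate normal limit and
\[
T_k\overset{d}{\longrightarrow}\sum_{i=1}^kc_iG_i^2,\qquad 0<c_i\leq1,
\]
with independent standard normal $G_i$. The limiting power at level $\alpha\in(0,1)$ is then at most $\alpha$, whether the critical value comes from $\chi^2_k$ or from the permutation distribution.
\end{proposition}

\begin{theorem}[Two components]\label{thm:two}
Suppose $p=2$ and $k\in\{p,d\}$. For every $k$-alternative and every $\theta\in\R^d$, we have $\Pi\Delta(\theta)\neq0$. Hence the chi-square test based on $T_k$ is consistent against every regular $k$-alternative.
\end{theorem}

With two components, the latent preimages of observations are consecutive intervals of an arc, so rectification cannot add sign changes to a difference of densities. Web Appendix~B turns this observation into a proof. Our main result shows that the conclusion fails in every higher dimension.

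\begin{theorem}[Three or more components]\label{thm:main}
Suppose $p\geq3$, $k\in\{p,d\}$, $\rho_0\in[1/2,1)$, and $\varepsilon>0$. There is a regular, blind $k$-alternative such that
\begin{enumerate}
\item[(i)] the total variation distance between $P_0$ and $P_1$ exceeds $1-\varepsilon$;
\item[(ii)] $P_0(Y_p>0)>1/4-\varepsilon$ and $P_1(Y_p>0)<\varepsilon$, where $Y_p$ is the last component of $Y$;
\item[(iii)] $\|\E_1Y-\E_0Y\|^2>\{\tr\Cov_0(Y)+\tr\Cov_1(Y)\}/60$.
\end{enumerate}
Near this pair, the blind $k$-alternatives form a smooth manifold of dimension $d$ and satisfy (i)--(iii).
\end{theorem}

\begin{corollary}[Comparison with PERMANOVA]\label{cor:perm}
At these alternatives, the level-$\alpha$ test based on $T_k$ has limiting power at most $\alpha$. PERMANOVA with Euclidean distance on square-root compositions, calibrated by its full permutation distribution, has power $1-O(1/n)$, uniformly in $p$ and $\varepsilon$.
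\end{corollary}

The null hypothesis also has dimension $d$. The blind manifold has measure zero, but power at a fixed $n$ is continuous in the parameters. For every sufficiently large $n$, there is therefore an open set of $k$-alternatives on which the score test has power below $\alpha+\varepsilon$ and PERMANOVA has power above $1-\varepsilon$. Replacing $\widehat V$ by another matrix with a positive definite limit, such as one based on the expected information, cannot restore consistency, because $\sqrt n\,\overline S$ itself has a centered normal limit.

\section{Construction of the Alternatives}\label{sec:construction}

We refer to $k=p$ as the \emph{directional case} and to $k=d$ as the \emph{full case}. This section describes both constructions. Web Appendices~C and~D prove Theorem~\ref{thm:main} and Corollary~\ref{cor:perm}.

\subsection{A Model on the Circle}\label{sec:circle}

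Let $u=(u_1,u_2)\in\mathcal S^1$ follow the exponential family with statistics $(u_1,u_2,u_1^2,u_1u_2)$ relative to arc length. The directional case tests the first two coordinates, and the full case tests all four. For $x_0\in(0,1)$, put
\[
\tau=(1-x_0^2)^{1/2},\qquad K=\{|u_1|<x_0\},\qquad K^+=\{u_2>\tau\}.
\]
We observe $u_1$ and whether $u\in K^+$. The sign of $u_2$ is thus revealed on $K$ and hidden elsewhere. The cap $K^+$ will correspond to compositions without zeros.

For small $\sigma>0$, let group~0 have density proportional to $\exp\{-(u_1-2^{-1/2})^2/(2\sigma^2)\}$. Set
\[
\mu=\E_0u_1,\qquad \nu=(\E_0u_1^2)^{1/2},\qquad \omega=\frac{\nu-\mu}{2\nu},\qquad x_0=\mu-\sigma^2.
\]
Write $\delta_x$ for the point mass at $(x,-\sqrt{1-x^2})$. We first give group~1 the law
\begin{equation}\label{eq:Q}
Q=\delta_\mu\quad\text{(directional case)},\qquad
Q=(1-\omega)\delta_\nu+\omega\delta_{-\nu}\quad\text{(full case)}.
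\end{equation}
The groups have the same mean of $u_1$ and, in the full case, the same mean of $u_1^2$. The sign of $u_2$ is symmetric in group~0. In group~1 it is always negative, but it is never revealed. A fit that is symmetric in $u_2$ therefore imputes mean zero to $u_2$ and $u_1u_2$ in both groups. The main step is to show that the global maximizer of $L$ has this symmetry. We then approximate $Q$ by members of the family and adjust group~0 so that the cancellation remains exact.

\subsection{Embedding in the Sphere}\label{sec:embed}

Let $e_p$ be the last coordinate vector and $e=(1,\ldots,1,0)^\top/\sqrt{p-1}$. Complete these to an orthonormal basis with $e',e''_1,\ldots,e''_{p-3}$. For $0<r\leq1$, define
\[
o_r=\frac{e-r\tau e_p}{\sqrt{1+r^2\tau^2}},\qquad o_r'=\frac{e_p+r\tau e}{\sqrt{1+r^2\tau^2}}.
\]
Introduce additional coordinates $\zeta=(v,w)\in\R^{p-3}\times\R$, with $v$ absent when $p=3$, and write
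\begin{equation}\label{eq:embed}
\begin{split}
z&=\Bigl\{1-\frac{r^2(1+rw)}2\Bigr\}o_r+rR\,(u_1e'+u_2o_r')+r^2\sum_iv_ie_i'',\\
R^2&=1+rw-r^2(1+rw)^2/4-r^2\|v\|^2,\qquad R>0.
\end{split}
\end{equation}
Then $\|z\|=1$. For fixed $(u,\zeta)$ and $r\to0$,
\begin{equation}\label{eq:first}
z=e+r\{u_1e'+(u_2-\tau)e_p\}+O(r^2).
\end{equation}
Bounded values of $\zeta$ thus describe a thin ring that crosses the boundary $z_p=0$, and rectification acts on this ring approximately as in the circle model. The alternatives in Theorem~\ref{thm:main} are RRFB distributions concentrated on such a ring, with $r$ small but fixed.

\section{Discussion}

We have shown that the simulated advantage of the common-$A$ score test cannot be extended to all common-$A$ alternatives. With three or more components, even consistency fails. The failure arises from the imputation of latent statistics for observations with zeros. Conditional on having no zeros, $Y$ follows an exponential family with statistic $h$, so
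\[
(\beta_1-\beta_0)^\top\{\E_1(h\mid\text{no zeros})-\E_0(h\mid\text{no zeros})\}>0.
\]
Hotelling's test applied to $\Pi h(Y)$ in the zero-free observations is therefore consistent against every $k$-alternative, although it may discard most of the data. In practice, our results support reporting the score test together with a comparison that does not depend on the pooled fit.

Several questions remain. Our examples use large parameter values and do not show that power is poor in the settings simulated by \citet{han}. They concern the exact pooled maximizer, whereas a Monte Carlo EM algorithm may stop elsewhere. We have not analyzed Bray-Curtis PERMANOVA. Finally, our example for $T_d$ has unequal quadratic parameters, and we do not know whether $T_d$ has a blind alternative with a common $A$.

\clearpage
\section*{Supplementary Materials}

Below, $c$ and $C$ are positive constants whose values may change, and $\Eb=\rho_0\E_0+\rho_1\E_1$.

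\section*{Web Appendix A: Large-Sample Behavior of the Score Statistic}

The argument follows standard theory for misspecified likelihoods \citep{white} and studentized permutation tests \citep{chung}, after a bound that confines the maximizers.

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Let $\widetilde\ell_\theta$ be the latent log-density relative to the uniform distribution on $\mathcal E$. It is $C\|\theta\|$-Lipschitz. Since $\mathcal E$ is a union of hemispheres, at least half of any cap centered in $\mathcal E$ lies in $\mathcal E$. Integrating over a cap of radius $(1+\|\theta\|)^{-1}$ gives $\widetilde\ell_\theta\leq C+C\log(1+\|\theta\|)$. The same bound holds for $\ell_\theta$, because $\exp(\ell_\theta)$ is a conditional average of $\exp(\widetilde\ell_\theta)$. On the zero-free face $\mathcal I$ the two log-densities agree. Using $\ell=2\ell^+-|\ell|$, we obtain, for any probability measure $P$,
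\begin{equation}\label{eq:coercive}
\int\ell_\theta\,dP\leq C+C\log(1+\|\theta\|)-\int_{\mathcal I}|\widetilde\ell_\theta|\,dP.
\end{equation}
For the pooled law, the last integral is at least $c\|\theta\|$, by linear independence of $(1,h)$ on $\mathcal I$. A uniform law of large numbers over unit coefficient vectors gives the same bound for the empirical law with probability tending to one. On this event, maximizers exist and lie in a fixed compact set. All derivatives of $\ell_\theta$ of positive order are bounded, being differences of cumulants of the bounded vector $h$. Uniform convergence on the compact set now gives $\widehat\theta\to\theta^*$ in probability.

Let $B$ be the limit of $\widehat H_{\psi\eta}\widehat H_{\eta\eta}^{-1}$. We have $\sum_is_{\widehat\theta}(Y_i)=0$ and $n^{-1}\sum_is_{\theta^*}(Y_i)=O_P(n^{-1/2})$. Taylor expansion gives
\[
\overline S=\frac1n\sum_i(g_i\Pi-B)s_{\theta^*}(Y_i)+o_P(n^{-1/2}).
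\]
At $\theta^*$, the relations $\nabla L=0$ and $\Delta=\nabla L_1-\nabla L_0$ imply
\begin{equation}\label{eq:grad}
\nabla L_1=\rho_0\Delta,\qquad \nabla L_0=-\rho_1\Delta.
\end{equation}
The displayed average therefore has mean $2\rho_0\rho_1\Pi\Delta(\theta^*)+o(n^{-1/2})$. Its covariance multiplied by $n$ tends to the weighted within-group covariance $W$ of the summands. Meanwhile $\widehat V$ tends to their pooled covariance $V\succeq W$. If $x^\top Wx=0$, linear independence on $\mathcal I$ forces $x^\top(\pm\Pi-B)=0$ for both signs, so $x=0$. Thus $W$ and $V$ are positive definite. The law of large numbers and the central limit theorem give the stated limits, with $c_i$ the eigenvalues of $V^{-1}W$.

Permuting the labels leaves $\widehat\theta$ unchanged. Let $\Sigma$ be the pooled covariance of $\Pi s_{\theta^*}(Y)$, which is positive definite. Under a random permutation, $\widehat H_{\psi\eta}\widehat H_{\eta\eta}^{-1}\to(\rho_1-\rho_0)\Pi$, and hence $\widehat V\to4\rho_0\rho_1\Sigma$. The vectors $\Pi s_{\widehat\theta}(Y_i)$ are bounded and sum to zero. The central limit theorem for sampling without replacement \citep{hajek} shows that $\sqrt n\,\overline S$ has conditional limit $N(0,4\rho_0\rho_1\Sigma)$. The permutation critical value therefore converges in probability to that of $\chi_k^2$.
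\end{proof}

The bound obtained from \eqref{eq:coercive} is locally uniform in $(\beta_0,\beta_1)$. Near a regular pair, all maximizers of $L$ consequently lie in a ball on which $L$ is strictly concave. Regular pairs thus form an open set, on which $\theta^*$ is smooth by the implicit function theorem.

\section*{Web Appendix B: Compositions with Two Components}

We use the classical sign-change argument for Chebyshev systems \citep{karlin}.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Parameterize $\mathcal E$ by the angle $\varphi\in(-\pi/2,\pi)$. The preimages of observations are $(-\pi/2,0]$, the single points of $(0,\pi/2)$, and $[\pi/2,\pi)$. Here $k\in\{2,4\}$, and $1,h_1,\ldots,h_k$ span the trigonometric polynomials of degree at most $k/2$. The latent log-likelihood ratio of the two groups is a nonzero polynomial of this kind, so it has at most $k$ zeros.

Let $D=dP_1/dP_0-1$, regarded as a function of $\varphi$. If $D$ is positive or negative on a preimage, the latent log-likelihood ratio has that sign somewhere on the preimage. Since preimages are intervals, $D$ has $m\leq k$ sign changes. Choose $\varphi_1,\ldots,\varphi_m\in[-\pi/2,\pi]$ such that $D(\varphi)\prod_{i\leq m}(\varphi-\varphi_i)$ does not change sign, and put $\varphi_i=\pi$ for $m<i\leq k$. With a suitable choice of sign,
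\[
q(\varphi)=\pm\prod_{i=1}^k\sin\frac{\varphi-\varphi_i}2
\]
satisfies $qD\geq0$. It is a trigonometric polynomial of degree $k/2$. Hence $D\,\E_\theta[q\mid Y]\geq0$, with strict inequality at all but finitely many zero-free observations. It follows that
\[
(\E_1-\E_0)\E_\theta[q\mid Y]=\E_0\{D\,\E_\theta[q\mid Y]\}>0.
\]
The left side is a linear combination of the coordinates of $\Pi\Delta(\theta)$. Consistency follows from Proposition~\ref{prop:limit}.
\end{proof}

\section*{Web Appendix C: Blind Pairs on the Circle}

\subsection*{C.1 Persistence of Blind Pairs}

The definitions of regular and blind pairs apply to the auxiliary models as well, even when the latent law of group~1 is outside the family. Write $L_0(\theta;\beta)$ and $L(\theta;\beta)$ when group~0 has parameter $\beta$. At a regular pair, the stationary point $\theta^*(\beta)$ is defined for $\beta$ near $\beta_0$. We call a blind pair \emph{transversal} if the derivative of
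\[
\beta\longmapsto\Pi\nabla L_1(\theta^*(\beta))
\]
with respect to the tested coordinates $\Pi\beta$ is nonsingular at $\beta_0$. By \eqref{eq:grad}, this map equals $\rho_0\Pi\Delta$.

If all coordinates are tested and $\theta^*=\beta_0$, the derivative is $\rho_0\nabla^2L_1(-\nabla^2L)^{-1}I(\beta_0)$, where $I$ is the Fisher information. In each of our models $I$ is positive definite, because the latent variable is observed on an open set. In this situation,
\begin{equation}\label{eq:fulltrans}
\text{the pair is transversal if and only if }\nabla^2L_1(\theta^*)\text{ is nonsingular.}
\end{equation}

\begin{lemma}\label{lem:persist}
Suppose a pair is regular, blind, and transversal. Consider a sequence of models and group~1 laws with criteria $L_j^N$ and $L^N$ such that the following hold.
\begin{enumerate}
\item[(a)] Near $(\theta^*,\beta_0)$, the maps $\nabla_\theta L_j^N$ converge to $\nabla_\theta L_j$ in $C^1$ as functions of $(\theta,\beta)$.
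\item[(b)] Whenever $\beta^N\to\beta_0$, maximizers of $L^N(\cdot\,;\beta^N)$ eventually exist, and they converge to $\theta^*$.
\end{enumerate}
Then there are $\beta^N\to\beta_0$, differing from $\beta_0$ only in the tested coordinates, for which the $N$th pair is eventually regular, blind, and transversal.
\end{lemma}

\begin{proof}
The map $(\theta,\Pi\beta)\mapsto(\nabla L,\Pi\nabla L_1)$ vanishes at $(\theta^*,\Pi\beta_0)$. Its Jacobian is nonsingular, because the Schur complement of $\nabla^2L$ is the derivative in the definition of transversality. Such a zero survives small $C^1$ perturbations, by the contraction proof of the inverse function theorem. Thus (a) gives zeros $(\theta^N,\beta^N)\to(\theta^*,\beta_0)$ with nonsingular Jacobians. For large $N$, the Hessian of $L^N(\cdot\,;\beta^N)$ is negative definite on a fixed ball about $\theta^*$. By (b), this ball contains every maximizer, so $\theta^N$ is the only one.
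\end{proof}

\subsection*{C.2 A Gaussian Inequality}

Let $\lambda(x)=\log\cosh x$. Put $\lambda_\kappa(x)=\lambda(\kappa x)/\lambda(\kappa)$ for $0<\kappa<\infty$, with $\lambda_0(x)=x^2$ and $\lambda_\infty(x)=|x|$. Each $\lambda_\kappa$ is even and convex, vanishes only at zero, and has a concave derivative on $(0,\infty)$. Moreover, $\lambda_\kappa(x)\leq1+x^2$, and $(\kappa,x)\mapsto\lambda_\kappa(x)$ is continuous on $[0,\infty]\times\R$. Let $G$ be standard normal with density $\phi$.

\begin{lemma}\label{lem:gauss}
For $t\in[1/2,1)$, $\kappa\in[0,\infty]$, and $(b_1,b_2)\neq0$,
\[
\E\lambda_\kappa(b_1+b_2\sqrt t\,G)>t\,\E\bigl[\one_{G>0}\,\lambda_\kappa(b_1+b_2G)\bigr]+(1-t)\lambda_\kappa(b_1).
\]
\end{lemma}

\begin{proof}
Replacing $b_1,b_2$ by their absolute values preserves the left side and does not decrease the right side. The case $b_2=0$ is immediate, so assume $b_1\geq0$ and $b_2>0$. Let $f(x)=\lambda_\kappa(b_1+b_2x)$, with value $f_0$ and right derivative $f_1\geq0$ at zero. Put $F(x)=f(x)-f_0-f_1x\geq0$. On $(0,\infty)$, $F'$ is concave and $F'(0+)=0$, so $F(\sqrt t\,x)\geq tF(x)$ for $x>0$. The difference between the two sides is therefore at least
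\[
\tfrac12tf_0-tf_1\phi(0)+\E\bigl[\one_{G<0}F(\sqrt t\,G)\bigr].
\]
If $f_1=0$, then $b_1=f_0=0$ and $F=f$, so this is positive. Otherwise, choose $q>0$ with $P(|G|>q)=t$. Restricting the expectation to $G<-q$ and using $F(x)\geq-f_0-f_1x$ gives the lower bound
\[
f_1\{\sqrt t\,\phi(q)-t\phi(0)\}=f_1\sqrt t\,\phi(0)\bigl(e^{-q^2/2}-\sqrt t\bigr).
\]
Let $q_0=0.674\ldots<2^{-1/2}$ be the median of $|G|$, so that $q\leq q_0$. Concavity of the distribution function of $|G|$ gives $1-t\geq q/(2q_0)>q^2$. Hence $t<1-q^2\leq e^{-q^2}$, and the bound is positive.
\end{proof}

\subsection*{C.3 The Pooled Fit}

Put $\Psi=(u_1,(u_2-\tau)^+)$.

\begin{lemma}\label{lem:circle}
For sufficiently small $\sigma$, each pair in Section~\ref{sec:circle} is regular, blind, and transversal, with $\theta^*=\beta_0$ in the full case. It satisfies (i)--(iii) of Theorem~\ref{thm:main}, with $K^+$ in place of $\{Y_p>0\}$ in (ii) and $\Psi$ in place of $Y$ in (iii).
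\end{lemma}

\begin{proof}
\emph{Step 1: The symmetric fit.}
Put $\xi=(u_1-\mu)/\sigma$. Under arc length, $u_1$ has density proportional to $(1-u_1^2)^{-1/2}$, which is integrable and is continuous near $2^{-1/2}$. Laplace's method gives $\mu=2^{-1/2}+o(\sigma)$ and shows that, in group~0, $\xi\to G$ in distribution and in all moments as $\sigma\to0$.

In the full case, $\nu-\mu=O(\sigma^2)$ and $\omega=O(\sigma^2)$. The heavy atom of $Q$ has $\xi=O(\sigma)$, and the light atom has $\xi=\xi_\sigma\to-\infty$. Since $\E_1\xi^2=\E_0\xi^2\to1$,
\begin{equation}\label{eq:atom}
\omega|\xi_\sigma|\to0,\qquad \omega\xi_\sigma^2\to1,\qquad \omega\xi_\sigma^3\to-\infty.
\end{equation}

Write the latent exponent as $a_1\xi+a_2\xi^2+U_b$, where $U_b=u_2(b_1+b_2\xi)$. Then
\begin{align*}
\ell_{a,b}&=a_1\xi+a_2\xi^2+\one_KU_b+\one_{K^c}\lambda(U_b)-\Lambda(a,b),\\
\Lambda(a,b)&=\log\E_{\mathrm{unif}}\exp\{a_1\xi+a_2\xi^2+\lambda(U_b)\}.
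\end{align*}
The term $\one_KU_b$ has mean zero in both groups, so $L_0$ and $L_1$ are even in $b$.

We have $\Eb\xi=0$ and $\Eb\xi^2\to t$, where $t=\rho_0$ in the directional case and $t=1$ in the full case. The function $L(a,0)$ is strictly concave. Up to an additive constant depending on $\sigma$, it converges locally uniformly on $\{a_2<0\}$ to $a_2t-\log\int e^{a_1x+a_2x^2}dx$. It therefore has a unique maximizer $a^*\to(0,-1/(2t))$. Put $\theta^*=(a^*,0)$, with expectation $\E_*$. Under $\theta^*$, $\xi\to\sqrt t\,G$ in distribution and in all moments. The score equations say that $\E_*$ and $\Eb$ agree on $\xi$ and $\xi^2$. In the full case they give $\theta^*=\beta_0$.

\emph{Step 2: Global optimality.}
Jensen's inequality gives
\[
\Lambda(a,b)-\Lambda(a^*,0)\geq\E_*\{(a_1-a_1^*)\xi+(a_2-a_2^*)\xi^2+\lambda(U_b)\},
\]
and hence
\begin{equation}\label{eq:D}
L(a,b)\leq L(\theta^*)-D(b),\qquad D(b)=\E_*\lambda(U_b)-\Eb[\one_{K^c}\lambda(U_b)].
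\end{equation}
We claim that there is a constant $c>0$ such that, for all small $\sigma$ and all $b$,
\begin{equation}\label{eq:Dbound}
D(b)\geq c\,\lambda(\|b\|).
\end{equation}
By compactness, it suffices to show that $D(b)/\lambda(\|b\|)$ has a positive lower limit along every sequence with $\sigma\to0$, $\|b\|\to\kappa\in[0,\infty]$, and $b/(\sqrt2\|b\|)\to\bar b$. Put $f(x)=\lambda_\kappa(\bar b_1+\bar b_2x)$. Under all the laws involved, $|u_2|\to2^{-1/2}$ in probability. Also $K^c=\{\xi\geq-\sigma\}\cup\{u_1\leq-x_0\}$. Weak convergence and the bound $\lambda_\kappa(x)\leq1+x^2$ give
\[
\frac{\E_*\lambda(U_b)}{\lambda(\|b\|)}\to\E f(\sqrt t\,G),\qquad
\frac{\E_0[\one_{K^c}\lambda(U_b)]}{\lambda(\|b\|)}\to\E[\one_{G>0}f(G)].
\]
The law $Q$ is supported on $K^c$. In the directional case, $\E_1\lambda(U_b)/\lambda(\|b\|)\to f(0)$, and Lemma~\ref{lem:gauss} proves the claim.

In the full case, the heavy atom contributes $f(0)$ in the limit. If $\kappa>0$, the light atom contributes zero, by \eqref{eq:atom} and $\lambda(x)\leq|x|$, and $f(0)\leq\E f(G)$ by convexity. If $\kappa=0$, it contributes at most $\bar b_2^2$, by \eqref{eq:atom} and $\lambda(x)\leq x^2/2$, and $f(0)+\bar b_2^2=\E f(G)$. In both situations the lower limit of $D(b)/\lambda(\|b\|)$ is at least $\rho_0\E[\one_{G<0}f(G)]>0$. This proves \eqref{eq:Dbound}.

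By \eqref{eq:D} and \eqref{eq:Dbound}, $\theta^*$ is the unique maximizer of $L$. By evenness, the Hessians of $L_0$ and $L_1$ are block diagonal there. The blocks of $-\nabla^2L$ are $\Cov_*\{(\xi,\xi^2)\}$ and
\[
H=\nabla^2D(0)=\E_*[u_2^2XX^\top]-\Eb[\one_{K^c}u_2^2XX^\top]\succeq cI,\qquad X=(1,\xi)^\top.
\]
The pair is therefore regular. It is blind because $u_1$ is observed, its relevant moments agree by \eqref{eq:Q}, and the imputed value of $u_2X$ is $\one_Ku_2X$, which has mean zero in both groups.

\emph{Step 3: Transversality.}
We use the identity $u_2^2=1-\mu^2-2\mu\sigma\xi-\sigma^2\xi^2$. In the full case, the blocks of $-\nabla^2L_1(\theta^*)$ are $\Cov_0\{(\xi,\xi^2)\}$ and $(\E_0-\E_1)[u_2^2XX^\top]$. The latter has upper left entry zero and off-diagonal entry $\sigma^2(\E_1-\E_0)\xi^3$, which is nonzero by \eqref{eq:atom}. Thus \eqref{eq:fulltrans} applies.

In the directional case, vary the coefficients of $u_1$ and $u_2$ in $\beta_0$, holding $\mu$, $x_0$, and $Q$ fixed. The first coordinate of $\Delta$ is $\mu-\E_0u_1$, with gradient $(-\Var_0u_1,0)$. It remains to show that $\partial_{b_1}L_1(\theta^*(\beta))$ has a nonzero derivative in the coefficient of $u_2$. Differentiating $\nabla_bL=0$ in that coefficient gives $H\dot b=\Eb[\one_Ku_2^2X]$. On the other hand,
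\[
H\binom10=\Eb[\one_Ku_2^2X]+(\E_*-\Eb)[u_2^2X]
=\Eb[\one_Ku_2^2X]-\binom{0}{\sigma^2(\E_*-\Eb)\xi^3}.
\]
Since $H\succeq cI$, we have $\dot b=(1,0)^\top+O(\sigma^2)$. The required derivative is
\[
(\E_1-\E_*)[u_2^2X^\top]\,\dot b=\bigl(\sigma^2\E_*\xi^2,\ O(\sigma)\bigr)\dot b=\sigma^2\{\rho_0+o(1)\}\neq0.
\]

\emph{Step 4: Separation.}
The observed variable $u_1$ is continuous in group~0 and discrete in group~1, which gives (i). We have $Q(K^+)=0$ and $P_0(K^+)\to1/4$, which gives (ii). On $K^+$,
\[
u_2-\tau=\frac{(x_0-u_1)(x_0+u_1)}{u_2+\tau},\qquad x_0-u_1=-\sigma(\xi+\sigma).
\]
In group~0, the first two moments of $(u_2-\tau)^+/\sigma$ therefore tend to $\phi(0)/2$ and $1/4$. Consequently $\|\E_1\Psi-\E_0\Psi\|^2/\sigma^2\to1/(8\pi)$, whereas $\{\tr\Cov_0\Psi+\tr\Cov_1\Psi\}/\sigma^2$ has a limit of at most $9/4$. Since $18\pi<60$, (iii) follows.
\end{proof}

\subsection*{C.4 Replacing the Point Masses}

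Fix $\sigma$ as in Lemma~\ref{lem:circle}. In the directional case, let $Q_N$ have density proportional to $\exp(Nu^\top u^\circ)$ with respect to the latent law of group~0, where $u^\circ$ is the atom of $Q$. In the full case, let $Q_N$ have density proportional to
\[
\exp\Bigl\{-N\bigl(u_2+\sqrt{1-\nu^2}\bigr)^2+\frac{u_1}{2\nu}\log\frac{1-\omega}\omega\Bigr\}
\]
with respect to arc length. In each case $Q_N$ belongs to the circle family, differs from group~0 only in the tested coordinates, and converges weakly to $Q$.

The atoms of $Q$ lie in $\{|u_1|>x_0\}$, where $\ell_\theta$ and its $\theta$-derivatives are continuous in $(\theta,u)$. These functions are bounded for $\theta$ in compact sets. Hence $L_1^N\to L_1$ locally uniformly with its derivatives, and condition (a) of Lemma~\ref{lem:persist} holds. The bound \eqref{eq:coercive} holds on the circle with $K$ in place of $\mathcal I$. Group~0 alone makes its last integral at least $c\|\theta\|$, so maximizers stay bounded and (b) holds.

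Lemma~\ref{lem:persist} now gives a regular, blind, transversal pair with both members in the circle family. For large $N$ it retains the separation properties of Lemma~\ref{lem:circle}. For (i), this follows by considering a small neighborhood of the values of $u_1$ charged by $Q$. In the full case, the fit still equals the parameter of group~0. Indeed, both are stationary points of $L_0$ in a fixed ball on which $L_0$ is strictly concave. We fix such an $N$.

\section*{Web Appendix D: From the Circle to the Sphere}

\subsection*{D.1 A Model on the Cylinder}

Give $\mathcal S^1\times\R^{p-2}$ the product of arc length and Lebesgue measure. Consider the exponential family with the $d$ statistics
\begin{equation}\label{eq:h}
h(u,\zeta)=\bigl(u_1,\ u_2,\ \zeta;\ \ u_1^2,\ u_1u_2,\ u_1\zeta,\ u_2\zeta,\ (\zeta_i\zeta_j)_{i\leq j}\bigr).
\end{equation}
Its natural parameter space $\Theta$ is the open set on which the quadratic form in $\zeta$ is negative definite. On $K^+$ we observe $(u,\zeta)$, and elsewhere we observe $(u_1,v)$. Observed densities are sums of at most two Gaussian terms. Their logarithmic derivatives in $\theta$ grow polynomially in $\zeta$, which justifies differentiation under expectations.

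Completing the square gives smooth coordinates $(\vartheta,M,\Sigma)$ on $\Theta$. Here $u$ follows the circle family with parameter $\vartheta$, and $\zeta\mid u\sim N\{M(1,u^\top)^\top,\Sigma\}$. Extend the pair from Web Appendix~C.4 by taking $\zeta$ standard normal and independent of $u$ in both groups. We show that the extended pair is regular, blind, and transversal.

The law of the circle observation depends only on $\vartheta$. Given that observation, the other observed coordinates are standard normal in both groups and under every $(\vartheta,0,I)$. Nonnegativity of the conditional Kullback-Leibler divergence off $K^+$ gives
\[
L_j(\vartheta,M,\Sigma)\leq L_j(\vartheta,0,I)-\E_j\Bigl[\one_{K^+}D_{\mathrm{KL}}\bigl(N(0,I)\,\big\|\,N\{M(1,u^\top)^\top,\Sigma\}\bigr)\Bigr],
\]
and $L_j(\vartheta,0,I)$ is the circle criterion up to a constant. Since $1,u_1,u_2$ are linearly independent on $K^+$, the subtracted term vanishes only at $(M,\Sigma)=(0,I)$ and has a positive definite Hessian there. Thus the unique maximizer of $L$ is $(\vartheta^*,0,I)$, where $\vartheta^*$ is the circle fit. The gradient of $L_j$ in $(M,\Sigma)$ vanishes at $(\vartheta,0,I)$ for every $\vartheta$. The Hessian of $L_j$ at the fit is therefore block diagonal, with the circle Hessian as one block and a negative definite matrix as the other. This proves regularity and, by \eqref{eq:fulltrans}, the nonsingularity needed for transversality in the full case. Each imputed statistic involving $\zeta$ has the same mean, zero or one, in both groups, so the pair is blind.

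In the directional case, changing the coefficients of $\zeta$ in $\beta_0$ shifts the mean of $\zeta$ in group~0 and changes nothing else. Since $v$ is always observed, the $v$-coordinates of $\Delta$ equal minus the shift in $v$, whatever the other linear coefficients are. Changing only the coefficients of $u$ reproduces the circle problem.

Now shift only the mean of $w$, by $\delta$. The likelihood separates into a term for the law of $(u,v)$ and a term for the Gaussian regression of $w$ on $(1,u,v)$ within $K^+$. The fitted law of $(u,v)$ is unchanged, so the $u$- and $v$-coordinates of $\Delta$ remain zero. Let $J$ indicate group~0, and let $\widehat J$ be its least squares projection on $(1,u,v)$ under the pooled law restricted to $K^+$. The fitted regression function is $\delta\widehat J$, so the imputed value of $w$ is
\[
\one_{K^+}(w-\delta\widehat J)+\delta\,\E_*[\widehat J\mid\text{observation}].
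\]
The second term has equal means in the two groups because $\widehat J$ is affine in $(u,v)$. The normal equations give
\[
\rho_0\E_0[\one_{K^+}(J-\widehat J)]=-\rho_1\E_1[\one_{K^+}(J-\widehat J)]=\Eb[\one_{K^+}(J-\widehat J)^2].
\]
The $w$-coordinate of $\Delta$ is therefore $-\delta\,\Eb[\one_{K^+}(J-\widehat J)^2]/(\rho_0\rho_1)$. The expectation is positive because both groups have positive densities on $K^+$. In the order $(v,u,w)$, the derivative of $\Pi\Delta$ is thus block triangular with nonsingular diagonal blocks. This proves transversality.

From now on, $\beta_0,\beta_1,\theta^*\in\Theta$ denote the natural parameters of this pair and its fit. All three have quadratic part $-\|\zeta\|^2/2$ in $\zeta$.

\subsection*{D.2 Convergence of the RRFB Model}

\paragraph{Coordinates.}
Equation \eqref{eq:embed} parameterizes the sphere up to a null set. Surface measure is a constant multiple of the cylinder measure in these coordinates, because the projection of the uniform distribution on $\mathcal S^{p-1}$ to $p-2$ coordinates is uniform on the ball. Let $\mathcal E_r$ be the subset of the cylinder corresponding to $\mathcal E$. Define $h_r$ by replacing $u$ with $Ru$ in \eqref{eq:h}. The functions $Ru_1,Ru_2,\zeta$ are affine coordinates of $z$, and $(Ru_2)^2=R^2-(Ru_1)^2$ with $R^2$ quadratic in $\zeta$. Hence $(1,h_r)$ is a basis of the kind used in Section~2. The densities $\exp\{\theta^\top h_r-\Lambda_r(\theta)\}$ on $\mathcal E_r$, for $\theta\in\R^d$, are therefore exactly the latent RRFB densities.

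Record a zero-free observation as $(u,\zeta)$. Record an observation whose only zero is its last component as
\[
\Gamma_r=(Ru_1,v)/(e^\top z)\in\R^{p-2},
\]
which is a one-to-one function of $Y$ on that face. Record other observations separately. By \eqref{eq:first}, any compact subset of the cylinder lies in $\mathcal E_r$ and has $z_1,\ldots,z_{p-1}>0$ for small $r$. On such a set, $h_r\to h$ and $z_p/r\to u_2-\tau$ uniformly, and $\Gamma_r\to(u_1,v)$ in $C^1$.

\paragraph{Densities and posterior moments.}
Let $\theta_r\to\theta\in\Theta$ as $r\to0$. Since $R^2\leq1+|w|$, we have $\theta_r^\top h_r\leq C-c\|\zeta\|^2$ and $\|h_r\|\leq C(1+\|\zeta\|^2)$ on $\mathcal E_r$. For every polynomial $q$, dominated convergence gives
\begin{equation}\label{eq:L1}
\one_{\mathcal E_r}\,q(h_r)\exp(\theta_r^\top h_r)\longrightarrow q(h)\exp(\theta^\top h)\quad\text{in }L^1.
\end{equation}
In particular, $\Lambda_r$ and its derivatives converge locally uniformly on $\Theta$.

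The images of the signed measures in \eqref{eq:L1} under the respective observation maps also converge in total variation. Since taking images contracts total variation, it suffices to verify this for fixed densities whose span is dense in $L^1$. Take a continuous density supported in a small closed coordinate ball that avoids $\{u_2=0\}\cup\{u_2=\tau\}$. If the ball lies in $K^+$, both observation maps are eventually the identity on it. Otherwise, $(u_1,v,w)$ are coordinates near the ball, and $(u_1,v,w)\mapsto(\Gamma_r,w)$ tends to the identity in $C^1$. This map is eventually a diffeomorphism onto its image, and the change-of-variables formula gives $L^1$ convergence of the image densities. Integrating out $w$ proves the assertion.

Thus the observed laws converge in total variation. Taking ratios of image densities shows that observed likelihood ratios and the posterior moments $\E_{\theta_r}[q(h_r)\mid Y]$ converge in probability under each cylinder law. These quantities consequently converge jointly in distribution under the RRFB laws with parameters $\beta_r\to\beta\in\Theta$.

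If $\theta$ and $\beta$ lie in small neighborhoods of points in $\{\theta^*,\beta_0,\beta_1\}$, then $2\beta-\theta$ lies in a compact subset of $\Theta$. The latent likelihood ratio of $\beta$ to $\theta$ has second moment $\exp\{\Lambda_r(2\beta-\theta)-2\Lambda_r(\beta)+\Lambda_r(\theta)\}$ under $\theta$, which is bounded. The Cauchy-Schwarz inequality gives, uniformly in small $r$,
\begin{equation}\label{eq:CS}
\E_\beta|F|\leq C(\E_\theta F^2)^{1/2}\quad\text{for every measurable }F.
\end{equation}
By \eqref{eq:CS} and conditional Jensen's inequality, every moment of $\E_\theta[q(h_r)\mid Y]$ under $\beta$ is bounded uniformly in small $r$.

\paragraph{Condition (a) of Lemma~\ref{lem:persist}.}
By \eqref{eq:louis}, the expected score and its derivatives in $\theta$ and $\beta$ are
\[
\E_\beta m_\theta-\nabla\Lambda_r(\theta),\qquad
\E_\beta\Cov_\theta(h_r\mid Y)-\nabla^2\Lambda_r(\theta),\qquad
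\Cov_\beta(m_\theta,m_\beta).
\]
Convergence in distribution and the moment bounds show that these converge to their cylinder counterparts along every convergent sequence of parameters in the neighborhoods above. The convergence is therefore locally uniform, which is (a).

\paragraph{Condition (b) of Lemma~\ref{lem:persist}.}
Let group~0 have parameter $\beta_r\to\beta_0$ and group~1 have parameter $\beta_1$. Measure $\ell_\theta$ relative to group~0, and write $L^r$ for the pooled criterion. Since $\E_0\exp(\ell_\theta)=1$, we have $\E_0(\ell_\theta^+)^4\leq24$. Applying \eqref{eq:CS} to the two group parameters gives
\begin{equation}\label{eq:pos}
\Eb(\ell_\theta^+)^2\leq C\qquad\text{for all }\theta\in\R^d.
\end{equation}
Fix a closed ball in $K^+\times\R^{p-2}$. For small $r$ its points are zero-free, so on this ball
\[
\ell_\theta=(\theta-\beta_r)^\top h_r-\Lambda_r(\theta)+\Lambda_r(\beta_r).
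\]
There, the pooled density is bounded below, $h_r\to h$ uniformly, and $(1,h)$ is linearly independent. Using $\ell=2\ell^+-|\ell|$, we obtain
\[
L^r(\theta)\leq C-c\bigl\{\|\theta-\beta_r\|+|\Lambda_r(\theta)-\Lambda_r(\beta_r)|\bigr\}.
\]
Since $L^r(\beta_r)=0$, maximizers $\theta_r$ exist, and both $\theta_r$ and $\Lambda_r(\theta_r)$ are bounded. By Fatou's lemma, every subsequential limit $\theta$ has a finite cylinder normalizing constant and so belongs to $\Theta$. Along that subsequence, convergence in distribution, \eqref{eq:pos}, and Fatou's lemma for the negative part give $\limsup L^r(\theta_r)\leq L(\theta)$.

At the fixed parameter $\theta^*$, Jensen's inequality gives
\[
\ell_{\theta^*}\geq(\theta^*-\beta_r)^\top m_{\beta_r}-\Lambda_r(\theta^*)+\Lambda_r(\beta_r).
\]
The negative part of $\ell_{\theta^*}$ thus has bounded second moments as well, and $L^r(\theta^*)\to L(\theta^*)$. Because $L^r(\theta_r)\geq L^r(\theta^*)$, we conclude that $L(\theta)\geq L(\theta^*)$. Hence $\theta=\theta^*$, which proves (b).

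\subsection*{D.3 Completion of the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\varepsilon<1/4$. Lemma~\ref{lem:persist} gives $\beta_0^r\to\beta_0$ such that $(\beta_0^r,\beta_1)$ is a regular, blind, transversal RRFB pair for small $r$. In the directional case, its members differ only in the coefficients of $Ru_1,Ru_2,\zeta$. These are affine functions of $z$, so the members have a common $A$.

Properties (i) and (ii) follow from their circle versions and the total variation convergence in Web Appendix~D.2. By \eqref{eq:first},
\[
(Y-e)/r\longrightarrow u_1e'+(u_2-\tau)^+e_p,
\]
and $\|Y-e\|\leq2\|z-e\|\leq Cr(1+\|\zeta\|)$. By dominated convergence, the first two moments of $(Y-e)/r$ converge to those of this isometric image of $\Psi$. This gives (iii).

Fix such an $r$. The $k$-alternatives form an open subset of a linear space of dimension $d+k$. Regularity is an open condition by Web Appendix~A, and so are (i)--(iii). The blind alternatives are the zeros of the smooth map $(\beta_0,\beta_1)\mapsto\Pi\nabla L_1(\theta^*)$, whose derivative has rank $k$ by transversality. They therefore form a manifold of dimension $d$ near the constructed pair.
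\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perm}]
The first assertion follows from Proposition~\ref{prop:limit}. For the second, put $M=\|\E_1Y-\E_0Y\|^2$. Let $B=n_0n_1\|\overline Y_1-\overline Y_0\|^2/n$ and $W$ be the between-group and within-group sums of squares. Euclidean PERMANOVA is the permutation test based on $B$. The permutation mean of $B$ is $(B+W)/(n-1)$, so Markov's inequality bounds the $p$-value by $(1+W/B)/(n-1)$. By (iii) and Chebyshev's inequality, $B\geq n_0n_1M/(4n)$ with probability at least $1-240/\min(n_0,n_1)$. Also $\E W\leq60nM$. On that event, for large $n$, a $p$-value above $\alpha$ requires $W\geq cn^2M$, which has probability $O(1/n)$. The constants depend only on $\alpha$ and the allocation.
\end{proof}

\end{document}
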